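# The gap between individual and uniform convergence rates for convex density classes under Hellinger, Kullback–Leibler and chi-square loss

Claude

*Autonomous unpublished manuscript*

**Summary:** Meister (2008) showed that individual and uniform convergence rates coincide on convex Baire classes of densities when the loss is a power of a norm. We show that this fails for squared Hellinger, Kullback–Leibler and chi-square loss, even on compact convex classes, and we determine the largest possible gap in the exponent. Suppose that an individual rate $n^{-\beta}$, $0<\beta<1$, is achievable on a convex Baire class from direct i.i.d. data. Under the first two losses, the uniform rate $n^{-\beta/(2-\beta)}$ is then achievable. Under chi-square loss, the exponent is $\beta/2$, $2-1/\beta$ or $\beta/(2-\beta)$, with transitions at $\beta=2-\sqrt2$ and $\beta=2/3$; for $2-\sqrt2<\beta\le2/3$ our upper bound has an extra logarithmic factor. For general linear inverse problems, the exponent is $\beta/2$ under all three losses. Compact convex examples show that none of these exponents can be improved.

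*AMS subject classification:* 62G05, 62G07, 62G20

*Key words and phrases:* Baire space, density estimation, divergence loss, individual rates, minimax rates

## 1 Introduction

A rate of convergence may hold for each density of a class, with a constant depending on the density, or it may hold uniformly over the class. We ask how far apart these two rates can be when the class is convex and the error is measured by one of the classical divergences.

Let $\mathcal F$ be a non-empty class of densities on $\mathbb R^d$. We estimate $f\in\mathcal F$ from i.i.d. data $X_1,\dots,X_n$ with density $\Phi_d(f)$. The known operator $\Phi_d$ is linear, is $L_1$-continuous on $\mathcal F$, and maps $\mathcal F$ to densities. The data are called *direct* if $\Phi_d=\mathrm{Id}$. An estimator $\hat f_n$ is a jointly measurable, data-dependent density, which need not belong to $\mathcal F$. The loss $D$ is one of

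$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad K(f,g)=\int\Big(f\log\frac fg-f+g\Big),\qquad \chi^2(f,g)=\int\frac{(f-g)^2}{g}.$$

We also use these formulas for non-negative integrable $g$. The three integrands, extended to $[0,\infty)^2$ in the usual way, are non-negative, convex and lower semicontinuous. They increase in the order listed, so $H^2\le K\le\chi^2$.

For $a_n\in(0,1]$, we say that $\hat f_n$ achieves the *individual rate* $a_n$ if

$$\sup_{n\ge1}a_n^{-1}E\,D(f,\hat f_n)<\infty\quad\text{for every }f\in\mathcal F.\tag{1.1}$$

It achieves the *uniform rate* $a_n$ if this supremum is bounded on $\mathcal F$. The best uniform rate is that of the minimax risk

$$\mathcal R_n(\mathcal F,D)=\inf_{\hat f_n}\sup_{f\in\mathcal F}E\,D(f,\hat f_n).\tag{1.2}$$

Meister (2008) considered bounded, continuous, linear characteristics of $f$, with a power of a norm as the loss. He proved that every achievable individual rate is an achievable uniform rate if $\mathcal F$ is convex and has the following property.

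**Condition A.** Every countable cover of $\mathcal F$ by relatively $L_1$-closed subsets has a member with non-empty interior relative to $\mathcal F$.

Baire classes, and in particular closed classes, have this property. We show that his theorem does not extend to any of the three divergences, and we find the sharp exponents that take its place.

Individual lower bounds in density estimation go back to Devroye (1983) and Birgé (1986). Brown et al. (1997) study superefficiency at every parameter point. Barron and Hengartner (1998) bound the size of superefficiency sets under Hellinger and Kullback–Leibler loss, using entropy assumptions in the nonparametric case. For uniform rates, see Yang and Barron (1999), Shrotriya and Neykov (2022) on convex classes of bounded densities, and Compton et al. (2026) on convex hulls of finitely many arbitrary densities.

The closest precursor of our examples is the discovery by Birgé (1986) that minimax Hellinger rates for smooth densities deteriorate when a positive lower bound is dropped; see Section 3.1. To our knowledge, the worst gap between (1.1) and (1.2) over convex classes has not been determined before for any of these losses. Our upper bounds assume nothing about smoothness, entropy or likelihood ratios.

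Section 2 states the bounds and the examples, Section 3 discusses them, and Section 4 contains the proofs.

## 2 Main results

The category argument of Meister (2008) needs only semicontinuity of the risk, so it carries over to divergences.

**Lemma 2.1** *Let $\mathcal F$ be convex and satisfy Condition A, and let $\hat f_n$ achieve the individual rate $a_n$ under $D$. Then, for some $f_0\in\mathcal F$ and $\varepsilon\in(0,1)$, it achieves the uniform rate $a_n$ on the convex subclass $\mathcal G=(1-\varepsilon)f_0+\varepsilon\mathcal F$.*

For a norm, returning from $\mathcal G$ to $\mathcal F$ costs a constant factor. For a divergence it can cost more, since the background $f_0$ hides errors made where $f$ is small. The next theorem bounds this cost.

**Theorem 2.2** *Let $\mathcal F$ be convex and satisfy Condition A.*

*(a) For any $\Phi_d$ and $D\in\{H^2,K,\chi^2\}$, if the individual rate $a_n$ is achievable under $D$, then $\mathcal R_n(\mathcal F,D)=O(\sqrt{a_n})$.*

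*(b) Let the data be direct and $0<\beta<1$. If the individual rate $n^{-\beta}$ is achievable under $H^2$, then*
$$\mathcal R_n(\mathcal F,H^2)\le\mathcal R_n(\mathcal F,K)=O\big(n^{-\beta/(2-\beta)}\big).$$

*(c) Under the assumptions of (b), if $\beta>1/2$, then $\mathcal R_n(\mathcal F,\chi^2)=O(\rho_n)$, where*
$$\rho_n=\begin{cases}\big(\log(en)/n\big)^{2-1/\beta},&1/2<\beta<2/3,\\ n^{-1/2}\log^{3/2}(en),&\beta=2/3,\\ n^{-\beta/(2-\beta)},&2/3<\beta<1.\end{cases}$$

We turn to the examples, in which $d=1$. Split the binary digits of $x\in[0,1)$ into consecutive blocks of lengths $1,2,\dots$. The $j$th block defines a partition of $[0,1)$ into sets $I_{j,1},\dots,I_{j,2^j}$ of measure $2^{-j}$. These partitions are independent under Lebesgue measure.

For an array $m=(m_{j,i})$ of non-negative numbers with sum $|m|\le1/4$, define the density

$$f_m=|m|\,1_{[0,1)}+\sum_{j,i}2^jm_{j,i}1_{I_{j,i}}+(1-2|m|)\,1_{[1,2)}.$$

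For $s>0$, let $M_j=(2^s-1)2^{-sj}/4$, so that $\sum_jM_j=1/4$. Put

$$\mathcal F_s=\Big\{f_m:\max_im_{j,i}\le2^{-j}M_j\ \ \forall j\Big\},\qquad \mathcal F_s^*=\Big\{f_m:\sum_im_{j,i}\le M_j\ \ \forall j\Big\}.$$

Both classes are continuous affine images of compact convex subsets of $\ell_1$. Hence they are convex and $L_1$-compact, and they satisfy Condition A.

**Theorem 2.3** *The following statements hold for all $n$, with constants $c=c(s)>0$.*

*(a) For direct data and $s>0$, the individual rate $n^{-2s/(2s+1)}$ is achievable on $\mathcal F_s$ under $\chi^2$, whereas*
$$\mathcal R_n(\mathcal F_s,H^2)\ge c\,n^{-s/(s+1)}.$$

*(b) For direct data and $1/2<s<1$, the individual rate $n^{-\beta}$ with $\beta=\min\{2-1/s,\,2s/(2s+1)\}$ is achievable on $\mathcal F_s^*$ under $\chi^2$, whereas*
$$\mathcal R_n(\mathcal F_s^*,\chi^2)\ge c\,n^{-1+1/(2s)}.$$

*(c) For $\Phi_d(f)=\frac12\big(f+1_{[0,1)}\int f\big)$ and $s>0$, the individual rate $n^{-2s/(2s+1)}$ is achievable on $\mathcal F_s$ under $\chi^2$, whereas*
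$$\mathcal R_n(\mathcal F_s,H^2)\ge c\,n^{-s/(2s+1)}.$$

To combine the two theorems, define

$$\gamma_{H^2}(\beta)=\gamma_K(\beta)=\frac{\beta}{2-\beta},\qquad \gamma_{\chi^2}(\beta)=\begin{cases}\beta/2,&0<\beta\le2-\sqrt2,\\ 2-1/\beta,&2-\sqrt2<\beta\le2/3,\\ \beta/(2-\beta),&2/3<\beta<1.\end{cases}$$

**Corollary 2.4** *Let the data be direct, $D\in\{H^2,K,\chi^2\}$ and $0<\beta<1$. Every convex class with Condition A that admits the individual rate $n^{-\beta}$ under $D$ satisfies*
$$\mathcal R_n(\mathcal F,D)=O\big(n^{-\gamma_D(\beta)}\big),$$
*with an extra factor of at most $\log^{3/2}(en)$ if $D=\chi^2$ and $2-\sqrt2<\beta\le2/3$. Among these classes there is a compact one with $\mathcal R_n(\mathcal F,D)\ge c\,n^{-\gamma_D(\beta)}$ for all $n$.*

Indeed, the upper bounds are those of Theorem 2.2. For the lower bound with $D=\chi^2$, use $\mathcal F_s^*$ with $s=1/(2-\beta)$ if $\beta\le2-\sqrt2$, and with $s=\beta/(2-2\beta)$ if $2-\sqrt2<\beta<2/3$. In all other cases, use $\mathcal F_s$ with $s=\beta/(2-2\beta)$.

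## 3 Applications and discussion

### 3.1 Standard density estimation

The exponents $2s/(2s+1)$ and $s/(s+1)$ occur in Birgé (1986), for $s$-smooth densities on an interval with and without a positive lower bound. The class $\mathcal F_s$ is modelled on this phenomenon. The term $|m|1_{[0,1)}$ forces each density either to vanish on $[0,1)$ or to be bounded away from zero there, so the fast rate holds at every point of a closed class. Theorem 2.2(b) shows that no convex Baire class has a wider Hellinger gap.

The theorem also turns minimax lower bounds into individual ones. Let $0<\gamma<1$, and suppose that a convex Baire class has a minimax Kullback–Leibler risk which is not $O(n^{-\gamma})$. Then every estimator has a fixed $f\in\mathcal F$ with

$$\limsup_{n\to\infty}\,n^{2\gamma/(1+\gamma)}\,E\,H^2(f,\hat f_n)=\infty.$$

A gap requires unbounded likelihood ratios. If $cf_*\le f\le Cf_*$ for all $f\in\mathcal F$ and some density $f_*$, then the three losses are equivalent on $\mathcal F$ to the squared norm of $L_2(1/f_*)$. Meister's theorem then applies, after approximate projection of the estimators onto $\mathcal F$.

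### 3.2 Chi-square loss

Chi-square loss is sensitive to a single narrow spike that the sample misses. This is the source of the lower bound for $\mathcal F_s^*$. Related effects of unbounded densities under $L_2$- and $L_p$-loss are studied by Birgé (2014) and Sart (2021). The transition at $\beta=2-\sqrt2$ corresponds to $s=1/\sqrt2$, below which missed spikes also dominate our bound on the individual risk.

We do not know whether a logarithmic factor is needed for $2-\sqrt2<\beta\le2/3$. In all other cases, Corollary 2.4 is exact up to constants.

### 3.3 Indirect data

Theorem 2.2(a) covers deconvolution with a known error density, and it allows logarithmic rates. For $H^2$ it also follows from Meister's theorem with $L_1$-loss. By Theorem 2.3(c), the square root cannot be improved for general $\Phi_d$, for any of the three losses and any $\beta\in(0,1)$. Thus the assumption of direct data cannot be dropped from parts (b) and (c) of Theorem 2.2.

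## 4 Proofs

Constants $c,C>0$ may depend on the class and on the assumed rate, but never on a prior. All priors have finite support. We write $f(A)=\int_Af$ and $X^n=(X_1,\dots,X_n)$. The empirical measure is $P_n$, and $I(\cdot\,;\cdot)$ is mutual information. For the inequalities of Pinsker, Fano and Assouad, see Tsybakov (2009).

For a density $f$ and a function $w\ge0$ with $z=\int w\in(0,\infty)$, we have

$$D(f,w/z)\le\max\{4,z\}\,D(f,w).\tag{4.1}$$

For the three losses, this follows respectively from $|\sqrt z-1|\le H(f,w)$, from $\log z\le z-1$, and from $\chi^2(f,w/z)=z\chi^2(f,w)-(z-1)^2$.

**Proof of Lemma 2.1:** If $f_l\to f$ in $\mathcal F$, then $f_l\to f$ and $\Phi_d(f_l)\to\Phi_d(f)$ almost everywhere along a subsequence. By Fatou's lemma, the risk of any estimator is therefore lower semicontinuous on $\mathcal F$.

The sets on which the supremum in (1.1) is at most $l$, $l\in\mathbb N$, are thus closed, and they cover $\mathcal F$. By Condition A, one of them contains a ball of $\mathcal F$ with centre $f_0$ and radius $r>0$. This ball contains $\mathcal G$ if $\varepsilon<\min\{1,r/2\}$. $\square$

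**Proof of Theorem 2.2(a):** Take $f_0,\varepsilon$ from Lemma 2.1 and write $g=(1-\varepsilon)f_0+\varepsilon f$. For a density $h$ and $\eta\in(0,1]$, put

$$w=\varepsilon^{-1}\big(h-(1-\varepsilon)f_0\big)_++\eta h,\qquad h^{[\eta]}=w\Big/\!\int w.$$

We claim that

$$D(f,h^{[\eta]})\le C\big(\eta+\eta^{-1}D(g,h)\big).\tag{4.2}$$

Let $\ell$ be the integrand of $D$. As $\eta h\le w\le2h/\varepsilon$, by (4.1) it suffices to show that $\ell(f,w)\le C(\eta h+\ell(g,h)/\eta)$ pointwise. Since $|f-w|\le|g-h|/\varepsilon+\eta h$,

$$\ell(f,w)\le\frac{(f-w)^2}{w}\le2\eta h+\frac{2(g-h)^2}{\varepsilon^2\eta h}.$$

This settles $\chi^2$. It also settles the other two losses on $\{g\le2h\}$, where $(g-h)^2/h\le6(\sqrt g-\sqrt h)^2$.

On $\{g>2h\}$, we have $f,w\le g/\varepsilon$ and $g\le C\ell(g,h)$. For $H^2$, use $\ell(f,w)\le f+w$. For $K$, use

$$\ell(f,w)\le\frac g\varepsilon\log\frac{g}{\varepsilon\eta h}+w\qquad\text{and}\qquad g\log\frac gh\le\ell(g,h)+g.$$

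This proves (4.2).

Following Meister (2008), keep each observation with probability $\varepsilon$, and otherwise replace it by a draw from $\Phi_d(f_0)$. The new sample has density $\Phi_d(g)$. Let $h$ be $\hat f_n$ evaluated at this sample, and let $\eta=\sqrt{a_n}$. By Lemma 2.1 and (4.2), the risk of $h^{[\eta]}$ is uniformly $O(\sqrt{a_n})$. Averaging over the randomization does not increase the risk, by convexity. $\square$

Parts (b) and (c) are proved through Bayes risks. The first lemma is a form of the minimax theorem.

**Lemma 4.1** *Let the data be direct, $D\in\{K,\chi^2\}$ and $r>0$. If every prior on $\mathcal F$ admits an estimator with Bayes risk at most $r$ at sample size $n$, then $\mathcal R_n(\mathcal F,D)\le8r$.*

**Proof:** Let $f_1,f_2,\dots$ be dense in $\mathcal F$. The vectors in $\mathbb R^l$ that dominate the risks of some estimator at $f_1,\dots,f_l$ form a convex set. It is non-empty, since the constant estimator $l^{-1}\sum_{i\le l}f_i$ has finite risks.

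This set contains $(2r,\dots,2r)$. Otherwise, separation gives a prior under which every estimator with finite risks has Bayes risk at least $2r$. Mixing the assumed estimator with a small proportion of the constant one contradicts this. So some estimator $h_l$ has risk at most $2r$ at $f_1,\dots,f_l$.

The functions $h_l(x_1,\dots,x_n;x)$ are bounded in $L_1$ with respect to Gaussian measure in the data and Lebesgue measure in $x$. By Komlós (1967), an $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $h$. It is unchanged if finitely many terms are omitted.

By convexity and Fatou's lemma, $\int h\,dx\le1$ for almost all data, and $E_{f_i}D(f_i,h)\le2r$ for every $i$. We normalize $h$ by (4.1), choosing any density when $\int h\,dx=0$. Lower semicontinuity extends the bound to $\mathcal F$. $\square$

**Lemma 4.2** *Let $\mathcal G$ be convex, with $\mathcal R_n(\mathcal G,H^2)=O(n^{-\beta})$ for direct data and some $\beta\in(0,1)$. Let $g$ be drawn from any prior on $\mathcal G$, and let $\bar g_n=E(g\mid X^n)$. Then*
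$$\kappa_n:=E\,K(g,\bar g_n)\le C(n+1)^{-\beta}\qquad\text{for all }n\ge0.$$

**Proof:** We use three facts.

(i) If $\bar g$ is a conditional mean of $g$, and $\hat g$ is measurable with respect to the conditioning variables, then $EH^2(g,\bar g)\le4EH^2(g,\hat g)$. This follows from convexity and the triangle inequality.

(ii) For densities $u,v$, we have $u(\{u\ge4v\})\le4H^2(u,v)$.

(iii) The $\kappa_n$ are finite, and $\kappa_n-\kappa_{n+b}=EK(\bar g_{n+b},\bar g_n)\ge0$.

Fix $n\ge0$ and $k,M\ge1$. Given $X^n$, draw $g^1,\dots,g^k$ independently from the posterior, and put $G=k^{-1}\sum_ig^i\in\mathcal G$. Generate $M$ observations from $G$, each by choosing a uniform label $i$ and sampling from $g^i$. Let $\bar g^i$ and $\bar G$ be the conditional means of $g^i$ and $G$ given $X^n$ and the labelled observations.

Let $X$ be a further draw from $g^1$. By symmetry, (i) and (ii),

$$P\big(G(X)\ge4\bar G(X)\big)\le4EH^2(G,\bar G)\le CM^{-\beta}.\tag{4.3}$$

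Consider the event

$$\mathcal E=\{g^1(X)>24k\,\bar g_n(X),\ \ \bar g^1(X)<4\bar g_n(X)\}.$$

Condition on $X^n$, the labels, $g^1$, the observations with label 1, and $X$. These variables determine $\mathcal E$, and $\sum_{i\ge2}\bar g^i(X)$ has conditional mean $(k-1)\bar g_n(X)$. So this sum is at most $2k\bar g_n(X)$ with conditional probability at least $1/2$. When this happens on $\mathcal E$, we have $4\bar G(X)\le24\bar g_n(X)<G(X)$. Hence (4.3) gives $P(\mathcal E)\le CM^{-\beta}$.

The triple $(g^1,\bar g^1,\bar g_n)$ has the law of $(g,\bar g_{n+B},\bar g_n)$, with an independent $B\sim\mathrm{Bin}(M,1/k)$. By (ii) and (iii), a fresh observation $X$ from $g$ therefore satisfies

$$P\big(g(X)>24k\,\bar g_n(X)\big)\le CM^{-\beta}+4E(\kappa_n-\kappa_{n+B}).\tag{4.4}$$

For fixed $\lambda\ge4$, the integrand of $K(u,v)$ is at most $C(\sqrt u-\sqrt v)^2+u\log_+(u/(\lambda v))$. Taking $\lambda=24\cdot4^6$ and using (i), we get

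$$\kappa_n\le C(n+1)^{-\beta}+\log4\sum_{j\ge6}P\big(g(X)>24\cdot4^j\,\bar g_n(X)\big).$$

For $N\ge1$, insert (4.4) with $k=4^j$ and $M=2^jN$, and average over $n=N-1,\dots,2N-2$. By telescoping, the average of $\kappa_n-\kappa_{n+b}$ is at most $b\kappa_{N-1}/N$. Since $EB=2^{-j}N$ and $4\log4\sum_{j\ge6}2^{-j}<1/4$, we obtain

$$\kappa_{2N-1}\le\kappa_{2N-2}\le CN^{-\beta}+\tfrac14\kappa_{N-1}.$$

The case $N=1$ bounds $\kappa_0$. Induction over $N=1,2,4,\dots$ then bounds $N^\beta\kappa_{N-1}$, and monotonicity completes the proof. $\square$

**Proof of Theorem 2.2(b):** We bound mutual information, in the manner of Yang and Barron (1999). Draw $f$ from a prior on $\mathcal F$ and put $g=(1-\varepsilon)f_0+\varepsilon f$. Let $X^n$ and $Y^N$ be conditionally independent samples from $f$ and $g$. Lemmas 2.1 and 4.2 and the chain rule give

$$I(f;Y^N)=\sum_{l<N}\kappa_l\le CN^{1-\beta}.\tag{4.5}$$

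Apply (4.2) to $h=E(g\mid Y^N)$ and $\eta=N^{-\beta/2}$. Then

$$I(f;X^n)\le I(f;Y^N)+I(f;X^n\mid Y^N)\le CN^{1-\beta}+nEK(f,h^{[\eta]})\le C\big(N^{1-\beta}+nN^{-\beta/2}\big).$$

Let $\bar f_n=E(f\mid X^n)$. The left side equals $\sum_{l<n}EK(f,\bar f_l)$, which is at least $nEK(f,\bar f_n)$. With $N=\lceil n^{2/(2-\beta)}\rceil$, we obtain

$$EK(f,\bar f_n)\le Cn^{-\beta/(2-\beta)}.\tag{4.6}$$

Lemma 4.1 finishes the proof. $\square$

For part (c), put $p=2(1-\beta)/\beta\in(0,2)$. Then $1/(1+p)=\beta/(2-\beta)$ and $1-p/2=2-1/\beta$.

Consider the uniform prior on a finite subset of $\mathcal G$ that is $C'N^{-\beta/2}$-separated in $L_1$, with $C'$ large. By Lemma 4.2 and Pinsker's inequality, $N$ observations identify the true member with probability at least $1/2$. By Fano's inequality and (4.5), the subset has at most $\exp(CN^{1-\beta})$ members. Since $\mathcal G$ is a scaled copy of $\mathcal F$, the $L_1$-covering numbers of $\mathcal F$ satisfy

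$$\log\mathcal N(\eta)\le C\eta^{-p}\qquad\text{for all }\eta>0.\tag{4.7}$$

The next two lemmas use only (4.7) and the convexity of $\mathcal F$.

**Lemma 4.3** *For all $f_1,\dots,f_k\in\mathcal F$, we have $\int\max_if_i\le C\sum_{l\le k}l^{-1/p}$.*

**Proof:** We use the inequality $|\lambda_l(T)|\le\sqrt2\,e_l(T)$ of Carl (1981), valid for a compact operator $T$ on a complex Banach space. Here the eigenvalues $\lambda_l$ are listed with multiplicity by decreasing modulus. The entropy number $e_l(T)$ is the infimum of the radii with which $2^{l-1}$ balls cover the image of the unit ball.

Partition $\mathbb R^d$ into sets $A_1,\dots,A_k$ such that $f_i$ is maximal on $A_i$. The map $Qu=(\int_{A_i}u)_{i\le k}$ is a contraction from $L_1$ to $\ell_1^k$. Let $T$ be the matrix with columns $Qf_1,\dots,Qf_k$, acting on complex $\ell_1^k$.

Splitting vectors into four non-negative parts shows that $T$ maps the unit ball into $\mathcal S-\mathcal S+\mathrm i\mathcal S-\mathrm i\mathcal S$, where $\mathcal S=Q([0,1]\cdot\mathcal F)$. So (4.7) gives $e_l(T)\le Cl^{-1/p}$. Finally, $\int\max_if_i=\operatorname{tr}T\le\sum_l|\lambda_l(T)|$. $\square$

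For $f$ drawn from a prior $\pi$, put

$$\bar f=Ef,\qquad q=(Ef^2)^{1/2},\qquad \sigma^2=q^2-\bar f^2,\qquad \Psi(\pi)=\int q-1.$$

By the Cauchy–Schwarz inequality, the density $q/\int q$ minimizes $E\chi^2(f,\cdot)$, and

$$\min_{h\text{ density}}E\chi^2(f,h)=\Psi(\pi)\big(2+\Psi(\pi)\big).\tag{4.8}$$

Let $\pi_n$ be the posterior given $X^n$. By Jensen's inequality, $E\Psi(\pi_n)$ is non-increasing in $n$.

**Lemma 4.4** *For every prior $\pi$ on $\mathcal F$ and every $n\ge1$, we have $\Psi(\pi)\le C$ and*
$$\Psi(\pi)\le C\big(EH^2(f,\bar f)+\rho_n+\Psi(\pi)-E\Psi(\pi_n)\big).$$

**Proof:** We work on $\{q>0\}$ and write $\Psi=\Psi(\pi)$. The variable $t$ runs over $2^j$, $j\ge6$, and constants do not depend on $t$. Put $V_t=E\,q(\{f>tq\})$. The idea is that, if $V_t$ is large, the sample locates part of the set $\{f>tq\}$, and this reduces $\Psi$.

*Step 1: Bounds without data.* We have $\Psi=\int\sigma^2/(q+\bar f)\le E\int(f-\bar f)^2/q$. Splitting the integral into the regions $\{f\le64q\}$ and $\{tq<f\le2tq\}$ gives

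$$\Psi\le81\,EH^2(f,\bar f)+4\sum_tt^2V_t.\tag{4.9}$$

At each point, $P(f>tq)\le t^{-2}$. So the maximum of $t^2$ independent copies of $f$ exceeds $tq$ with probability at least $t^2P(f>tq)/2$. Lemma 4.3 yields

$$t^2V_t\le Ct^{-1}\sum_{l\le t^2}l^{-1/p}.\tag{4.10}$$

This is summable over $t$ because $p<2$. Hence $\Psi\le C$.

*Step 2: A set that carries little information about $f$.* We take a majority vote over noisy sums, an idea borrowed from the count sketch of Charikar et al. (2004).

Fix $t=2^j$ and $\eta>0$, and put $k=t^2/1024$. Let $f^1=f$, and draw $f^2,\dots,f^k$ independently from $\pi$. Put $F=k^{-1}\sum_if^i\in\mathcal F$. Let $\hat F$ be the first nearest point to $F$ in a fixed minimal $\eta$-net of $\mathcal F$. Define

$$S=\bar f+k(\hat F-\bar f)=f+\sum_{i\ge2}(f^i-\bar f)+k(\hat F-F).$$

By independence and symmetry of the $f^i$,

$$kI(f;\hat F)\le I(f^1,\dots,f^k;\hat F)\le C\eta^{-p}.$$

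Take $8j$ copies of $S$, conditionally independent given $f$. Their joint mutual information with $f$ is at most $8j\,I(f;\hat F)$.

Let $W=\{k|\hat F-F|>tq/4\}$, and put $\psi(x)=P(x\in W\mid f)$ and $\omega(x)=P(x\in W)$. Then

$$\int q\omega\le4k\eta/t,\qquad \operatorname{Var}\psi(x)\le\omega(x)/k.$$

The first bound is Markov's inequality. The second is Bessel's inequality, since the centred conditional expectations of $1_W(x)$ given the single $f^i$ are orthogonal and have equal variance. On $\Omega=\{\omega\le1/32\}$, Chebyshev's inequality gives $P(\psi>1/16)\le1024\,\omega/k$. Moreover,

$$E\,q(\{f>tq\}\setminus\Omega)\le t^{-2}q(\Omega^c)\le\eta/t.\tag{4.11}$$

Say that a copy of $S$ *fails* at $x$ if $|S-f|>3tq/8$ there. By Chebyshev's inequality for $\sum_{i\ge2}(f^i-\bar f)$ at level $tq/8$, the probability of failure given $f$ is at most

$$\theta=\psi+\sigma^2/(16q^2).$$

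If $\psi\le1/16$, then $\theta\le1/8$. In that case, the conditional probability that at least half of the copies fail is at most $(4\theta)^{4j}\le8\theta t^{-4}$.

Let $B$ be the set of points of $\Omega$ at which at least half of the copies fail. Since $\int\sigma^2/q\le2\Psi$,

$$E\,q(B)\le\Big(\frac{1024}k+\frac8{t^4}\Big)\int q\omega+t^{-4}\Psi\le C\eta/t+t^{-4}\Psi.\tag{4.12}$$

Let $A_t$ be the set of points of $\Omega$ at which more than half of the copies exceed $tq/2$. On $\Omega\setminus B$, this set contains $\{f>tq\}$ and is contained in $\{f>tq/8\}$. Hence, pointwise,

$$\Big(f-\frac{tq}8\Big)1_{A_t}\ge\frac78\,tq\,1_{\{f>tq\}}-tq\,1_B-tq\,1_{\{f>tq\}\setminus\Omega}.$$

By (4.11), (4.12) and the information bound,

$$E\Big[f(A_t)-\frac t8q(A_t)\Big]\ge\frac78tV_t-C\eta-t^{-3}\Psi,\qquad I(f;A_t)\le C\eta^{-p}\,\frac{\log t}{t^2}.\tag{4.13}$$

*Step 3: Finding such a set from the sample.* This is a PAC-Bayesian argument; see Catoni (2007). Let $\nu$ be the law of $A_t$, which has finite support and is determined by the prior. Put

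$$\Gamma(A)=nP_n(A)-ntq(A)/8,\qquad Z=\sum_A\nu(A)e^{\Gamma(A)}.$$

Given the data, draw $\hat A_t$ from $\hat\nu=\nu e^\Gamma/Z$. We use the variational formula

$$\log Z=\max_{\nu'}\Big\{\sum_A\nu'(A)\Gamma(A)-K(\nu',\nu)\Big\},$$

where the maximum over probability vectors $\nu'$ is attained at $\hat\nu$. Taking for $\nu'$ the law of $A_t$ given $f$, we get

$$E\log Z\ge nE\big[f(A_t)-tq(A_t)/8\big]-I(f;A_t).$$

Next, $\Gamma'(A)=nP_n(A)-2nf(A)$ satisfies $E(e^{\Gamma'(A)}\mid f)\le1$ for each fixed $A$. The variational formula for $\Gamma'$ and Jensen's inequality give $E[\Gamma'(\hat A_t)-K(\hat\nu,\nu)]\le0$. Therefore

$$E\log Z\le E\big[\Gamma(\hat A_t)-\Gamma'(\hat A_t)\big]=nE\big[2f(\hat A_t)-tq(\hat A_t)/8\big].$$

Choose $\eta=\eta_t:=\big(\log t/(t^2n)\big)^{1/(1+p)}$. With (4.13), the two bounds on $E\log Z$ give

$$E\int_{\hat A_t}\Big(2tf-\frac{t^2q}8\Big)\ge\frac78t^2V_t-Ct\eta_t-t^{-2}\Psi.\tag{4.14}$$

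*Step 4: The decrease of $\Psi$.* For $t_*\ge1$, let $\hat A=\bigcup_{t\le t_*}\hat A_t$ and $w=q(1+1_{\hat A})$. Let $q_n^2=E(f^2\mid X^n)$. Given the data, $w$ is independent of $f$. So the inequality $2q_n\le q_n^2/w+w$ yields

$$2\big(\Psi-E\Psi(\pi_n)\big)\ge E\int_{\hat A}\Big(\frac{f^2}{2q}-q\Big).$$

Since the $t$ are powers of two and at least 64, at any $x\in\hat A$ we have

$$\sum_{t\le t_*:\,x\in\hat A_t}\Big(2tf-\frac{t^2q}8\Big)\le\sum_t\Big(2tf-\frac{t^2q}{16}\Big)_+-256q\le256\Big(\frac{f^2}{2q}-q\Big).$$

Summing (4.14), we conclude that

$$\frac78\sum_{t\le t_*}t^2V_t\le512\big(\Psi-E\Psi(\pi_n)\big)+\frac{\Psi}{3072}+C\sum_{t\le t_*}t\eta_t.$$

Insert this into (4.9), use (4.10) for $t>t_*$, and absorb the small multiple of $\Psi$ into the left side. It remains to check that

$$\sum_{t\le t_*}t\Big(\frac{\log t}{t^2n}\Big)^{1/(1+p)}+\sum_{t>t_*}t^{-1}\sum_{l\le t^2}l^{-1/p}\le C\rho_n.$$

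For $p\le1$, take $t_*=n$. The first sum is $O(n^{-1/(1+p)})$ if $p<1$ and $O(n^{-1/2}\log^{3/2}(en))$ if $p=1$. The second is $O(\log(en)/n)$.

For $1<p<2$, take $t_*=(n/\log(en))^{p/2}$. Both sums are then $O(t_*^{1-2/p})=O(\rho_n)$. $\square$

**Proof of Theorem 2.2(c):** Fix a prior and put $r_m=E\Psi(\pi_m)$. Apply Lemma 4.4 to $\pi_m$, take expectations and use (4.6). Since $n^{-\beta/(2-\beta)}\le\rho_n$, we get

$$r_m\le C_1(\rho_n+r_m-r_{m+n})\qquad\text{for }m\ge n.$$

Fix an integer $b\ge4C_1$ and average over $m=bn,(b+1)n,\dots,(2b-1)n$. This gives $r_{2bn}\le C_1\rho_n+r_{bn}/4$.

As $\rho_n\le2\rho_{2n}$ and $r_b\le C$, induction shows that $r_{bn}/\rho_n$ is bounded along powers of two. By monotonicity of $r_n$, we have $r_n\le C\rho_n$ for all $n$. Since $\Psi$ is bounded, (4.8) shows that the Bayes risk is at most $C\rho_n$. Now apply Lemma 4.1. $\square$

**Proof of Theorem 2.3:** *Lower bounds in (a) and (c).* Use a single level $j$, and set all other coefficients to zero. Arrange the cells $I_{j,i}$ in $2^{j-1}$ pairs. In each pair, give one coefficient the value $2^{-j}M_j$ and the other the value 0. This defines a hypercube in $\mathcal F_s$ whose members take the values $M_j/2$ and $3M_j/2$ on $[0,1)$.

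Neighbours in the hypercube differ on one pair only, and their squared Hellinger distance is at least $c2^{-j}M_j$. The squared Hellinger distance between their data densities is at most $4\cdot2^{-j}M_j$ in (a), and at most $2^{-j}M_j^2$ in (c). Choose the smallest $j$ for which this bound is at most $1/n$. Assouad's lemma gives $\mathcal R_n(\mathcal F_s,H^2)\ge cM_j$. Here $M_j\asymp n^{-s/(s+1)}$ in (a), and $M_j\asymp n^{-s/(2s+1)}$ in (c).

*Lower bound in (b).* Take the smallest $j$ with $4nM_j\le1$. Let the prior give the value $M_j$ to one uniformly chosen coefficient of level $j$, and 0 to all others. Then $q\ge2^{j/2}M_j$ on $[0,1)$, so $\Psi(\pi)\ge(2^{j/2}-2)M_j$.

With probability at least $1/2$, no observation falls in $[0,1)$, and then the posterior equals the prior. By (4.8), the Bayes risk is at least $\Psi(\pi)$, which exceeds $cn^{-1+1/(2s)}$ for large $n$. Monotonicity of the minimax risk covers the remaining $n$.

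*Individual rates in (a) and (b).* We first estimate $f=f_m$ in $L_2[0,1)$. Put $\mu=2|m|$ and $m_j=(m_{j,i})_i$. For $v\in\mathbb R^{2^j}$, let

$$\Lambda_jv=\sum_iv_i\,(2^j1_{I_{j,i}}-1)\qquad\text{on }[0,1).$$

The ranges of the $\Lambda_j$ are orthogonal to each other and to the constants. Moreover, $\|\Lambda_jv\|_2^2\le2^j\sum_iv_i^2$, and $\Lambda_j$ annihilates constant vectors. On $[0,1)$, we have

$$f=\mu+\sum_j\Lambda_jm_j,\qquad f(I_{j,i})=2^{-j}b_j+m_{j,i},\qquad b_j:=\mu-\sum_im_{j,i}\in[0,1].$$

In particular, both classes are bounded in $L_2$ for the stated values of $s$.

Let $\hat\mu=P_n([0,1))$ and $\tilde f=\hat\mu+\sum_j\Lambda_j\hat m_j$, with $\hat m_j$ chosen below. Write $N=2^j$ and $N_0=n^{1/(2s+1)}$, so that $N_0/n=N_0^{-2s}=n^{-2s/(2s+1)}$. For $N\le N_0$, put $\hat m_{j,i}=P_n(I_{j,i})$. Such a level contributes at most $N/n$ to $E\|\tilde f-f\|_2^2$.

In (a), put $\hat m_j=0$ for $N>N_0$. Such a level contributes at most $M_j^2$, so the total error is $O(N_0/n)$.

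In (b), put $\hat m_j=0$ for $N>n^{1/s}$. These levels contribute at most $\sum NM_j^2=O(n^{1/s-2})$. For the $O(\log n)$ levels with $N_0<N\le n^{1/s}$, we use soft thresholding (compare Donoho et al. (1996)):

$$\hat m_{j,i}=\big(P_n(I_{j,i})-\hat\mu/N-\tau\big)_+,\qquad \tau=\tau_j\ge1/n.$$

Split the count in $I_{j,i}$ into a $\mathrm{Bin}(n,b_j/N)$ variable $U$ and a $\mathrm{Bin}(n,m_{j,i})$ variable. Let $n\zeta$ and $n\zeta'$ be their centred versions. Then

$$P_n(I_{j,i})-\hat\mu/N=m_{j,i}+\zeta+\zeta'+(b_j-\hat\mu)/N,$$

and consequently

$$|\hat m_{j,i}-m_{j,i}|\le\min\{m_{j,i},2\tau\}+(|\zeta|-\tau)_++|\zeta'|+|b_j-\hat\mu|/N.$$

So level $j$ contributes at most

$$C\big(N^{1-s}\tau+N^2E(|\zeta|-\tau)_+^2+M_j^2+1/n\big).\tag{4.15}$$

The last two terms sum to $O(N_0/n)$. For the first two, fix $\delta\in(0,s-1/2)$ with $(1+\delta)(1-s+\delta)\le(1-s)/s$, and an integer $r\ge2+3/\delta$.

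If $N\le n^{1+\delta}$, take $\tau=(N/N_0)^\delta v$ with $v=\max\{(nN)^{-1/2},1/n\}$. The first terms of (4.15) sum to

$$O\big(N_0^{1/2-s}n^{-1/2}+n^{(1+\delta)(1-s+\delta)-1}\big)=O\big(N_0/n+n^{1/s-2}\big).$$

The inequality of Rosenthal (1970) gives $E|\zeta|^r\le Cv^r$. So the second term is at most $CN^2v^2(N_0/N)^3\le C(N_0/n)(N_0/N)$, which sums to $O(N_0/n)$.

If $N>n^{1+\delta}$, take $\tau=r/n$. The first terms sum to $O(n^{1/s-2})$. Moreover,

$$n^2(|\zeta|-\tau)_+^2\le(U-r)_+^2\le U(U-1)\cdots(U-r),$$

and the right side has mean at most $(n/N)^{r+1}$. So the second term is at most $(n/N)^{r-1}\le n^{-3}$.

Thus, in both (a) and (b), $E\|\tilde f-f\|_2^2$ has the asserted order.

To pass to $\chi^2$, project $\tilde f$ onto a fixed centred ball of $L_2[0,1)$ that contains the restrictions of all members of the class. This does not increase the error. Put

$$w=\max\{\tilde f,\hat\mu/4,1/n\}\,1_{[0,1)}+\max\{1-\hat\mu,1/2\}\,1_{[1,2)},\qquad \hat f_n=w\Big/\!\int w.$$

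We always have $\int w\le C$ and $\chi^2(f,w)\le Cn$. By (4.1), it suffices to bound $E\chi^2(f,w)$ for fixed $f$ and large $n$.

If $\mu=0$, no observation falls in $[0,1)$. Then $\tilde f=0$ and $\chi^2(f,w)=1/n$.

If $\mu>0$, then $f\ge\mu/2$ on $[0,1)$. Outside an event of exponentially small probability, $\mu/2\le\hat\mu\le2\mu$. For $n\ge2/\mu$, the floor $\max\{\hat\mu/4,1/n\}$ then lies in $[\mu/8,\mu/2]$, and

$$\chi^2(f,w)\le\frac8\mu\|\tilde f-f\|_2^2+2(\hat\mu-\mu)^2.$$

This proves the individual rates in (a) and (b).

*Individual rate in (c).* Use $\hat\mu=2P_n([0,1))-1$, together with $\hat m_{j,i}=2P_n(I_{j,i})$ for $N\le N_0$ and $\hat m_j=0$ otherwise. As in (a), $E\|\tilde f-f\|_2^2=O(N_0/n)$.

If $\hat\mu\le n^{-1/3}$, reset both $\hat\mu$ and $\tilde f$ to zero. For fixed $f$, Hoeffding's inequality shows that, outside an event of probability $O(n^{-2})$, the reset takes place exactly when $\mu=0$. The passage to $\chi^2$ is then the same as above. $\square$
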